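# The Price of Cooperation: Planted Solutions Characterize Submodular Minimization under Any Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a sum of weights by a monotone submodular cost makes some combinatorial problems very hard to approximate and hardly affects others. Jegelka and Bilmes asked for a general, quantifiable relation that explains the difference. We give such a relation in the value-oracle model. For every family of feasible sets and every approximation factor, the randomized query complexity is determined by how well a cheap solution can be hidden from a *single* query, relative to a *single* known cost function. The characterization loses a factor $1+\epsilon$ in the approximation, and a factor polynomial in $1/\epsilon$ and the size of the ground set in the number of queries. Hence the planting method used throughout the field is complete. Moreover, finding a solution is no harder than estimating its cost, quantum queries give at most a quadratic speedup, and every offline guarantee can be attained online. The characterization extends to submodular maximization. For set covers, matroid bases and all other submodular covering constraints, we evaluate it up to logarithmic factors in terms of the length and width of minors, and give a polynomial-time algorithm.

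## 1 Introduction

Many combinatorial problems ask for a cheapest member of a family $\mathcal F$ of subsets of a ground set $E$, such as the cuts, paths or spanning trees of a graph. Submodular costs let the chosen elements share their cost. We call $f:2^E\to\mathbb R_{\ge0}$ a *polymatroid* if it is monotone, has $f(\emptyset)=0$, and satisfies
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq E.$$

**Problem 1** (Cooperative minimization over $\mathcal F$). *Given an oracle for the values of a polymatroid $f$, find $F\in\mathcal F$ with $f(F)\le\alpha\operatorname{opt}(f)$, where $\operatorname{opt}(f)=\min_{F\in\mathcal F}f(F)$.*

The factor $\alpha$ attainable with polynomially many queries depends strongly on $\mathcal F$. In graphs with $n$ nodes, it is about $n$ for spanning trees and $n^{2/3}$ for $(s,t)$ paths [12], and at least about $\sqrt n$ for $(s,t)$ cuts [19]. Yet it is $2$ for vertex covers [12, 14] and $1+\epsilon$ for cycles [9]. The report that introduced cooperative cuts [17] ends by asking for a general relation that says how a problem responds to such a change of cost.

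The lower bounds in these papers share one pattern. A random cheap solution is planted in a fixed cost function, so that any one query is unlikely to notice. We turn this pattern into a parameter.

**Definition 1** (Hiding number). *Let $\alpha\ge1$. An* $\alpha$-planting *for $\mathcal F$ consists of a polymatroid $h$, the* reference, *and a random polymatroid $f$ with finite support, such that*
$$\operatorname{opt}(h)>\alpha\qquad\text{and always}\qquad\operatorname{opt}(f)\le1.$$
*Its* visibility *is $\eta=\max_{Q\subseteq E}\Pr[f(Q)\ne h(Q)]$. The* hiding number *$N_\alpha(\mathcal F)$ is the supremum of $1/\eta$ over all $\alpha$-plantings.*

This is a restrictive way to prove hardness. The algorithm knows $h$ completely and only has to find one set on which the oracle deviates from it. An optimization algorithm receives no reference, and must locate a solution by many adaptive queries. We show that the two tasks nevertheless have essentially the same complexity.

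### 1.1 Contributions

Let $m=|E|$. Let $q_\alpha(\mathcal F)$ be the least number of queries with which a randomized algorithm solves Problem 1, with probability at least $2/3$ for every $f$. The algorithm knows $\mathcal F$, and computation between queries is free.

**Theorem 1** (Plantings are complete). *For every $\mathcal F$, every $\alpha\ge1$ and every $0<\epsilon\le1$,*
$$q_\alpha(\mathcal F)\ \ge\ \tfrac23N_\alpha(\mathcal F)-1,\qquad\qquad q_{(1+\epsilon)\alpha}(\mathcal F)\ \le\ O(m^8\epsilon^{-5})\cdot N_\alpha(\mathcal F).$$

The first inequality is the familiar one, and the second is our main result. It is linear in $N_\alpha$, so it also covers exponential query budgets. It applies to each family separately, for instance to the min-cuts, $(s,t)$ cuts, balanced cuts or multiway cuts of any one graph.

Three consequences do not mention plantings at all (Corollary 1). Up to the losses in Theorem 1:

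- Estimating $\operatorname{opt}(f)$ is as hard as finding a solution.
- Quantum queries save at most a square root.
- Any factor attainable offline is attainable against a sequence of changing costs, with one noisy bit of feedback per round.

Appendix A proves the corresponding theorem for submodular maximization.

Our second result makes the characterization explicit for a broad class of constraints. It uses a combinatorial parameter $\rho_s(\mathcal F)$, which is large when $\mathcal F$ has a minor that is both long and wide. Table 1 collects the bounds.

Table 1: Summary of results. Here $s\ge1$ is an integer, and $\beta$ is the factor within which modular costs can be minimized over $\mathcal F$. If only queries are counted, $\beta=1$.

| Constraint | Lower bound | Upper bound |
|---|---|---|
| any $\mathcal F$ | factor $\alpha$ needs $\frac23N_\alpha-1$ queries | factor $(1+\epsilon)\alpha$ with $\operatorname{poly}(m/\epsilon)N_\alpha$ queries |
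| matroid bases | factor $\rho_s/12$ needs $\Omega(2^s)$ queries | factor $\rho_s+2$ in time $m^{s+O(1)}$ |
| submodular cover, $g(F)=g(E)$ | factor $\rho_s/O(\log 2g(E))$ needs $\Omega(2^s)$ queries | factor $\beta\rho_s+2$ in time $m^{s+O(1)}$ |

The upper bound in the last row holds for every family. The algorithm behind the first row is efficient in queries only. This restriction is needed for arbitrary $\mathcal F$, where even modular costs can be NP-hard to approximate.

### 1.2 Notation and minors

We assume that $\mathcal F\neq\emptyset$ and $\emptyset\notin\mathcal F$. As costs are monotone, we may also assume that supersets of feasible sets are feasible. Every planted function differs from its reference on some feasible set, so $1\le N_\alpha\le|\mathcal F|$. We write $f(A\mid B)=f(A\cup B)-f(B)$, and $\chi_A$ for the characteristic vector of $A$.

For disjoint $D,S\subseteq E$, the *minor*
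$$\mathcal F\setminus D/S=\{A\subseteq E\setminus(D\cup S): A\cup S\in\mathcal F\}$$
arises by forbidding $D$ and taking $S$ for free. A minor $\mathcal G$ is *proper* if $\mathcal G\ne\emptyset$ and $\emptyset\notin\mathcal G$. A proper minor has two parameters:

- Its *length* $\ell(\mathcal G)$ is the smallest size of a member.
- Its *width* $w(\mathcal G)$ is the largest $w$ such that some random member contains each element with probability at most $1/w$.

The width is the fractional packing number, and the names are adapted from Moore and Shannon [23]. We define
$$\rho_s(\mathcal F)=\max\Big\{1,\ \max_{\mathcal G\text{ proper minor}}\min\{\ell(\mathcal G)/s,\ w(\mathcal G)\}\Big\}.$$
The expected size of the random member shows that $\ell(\mathcal G)w(\mathcal G)\le m$. Hence $\rho_s\le\sqrt m$.

### 1.3 Other related work

Plantings underlie the lower bounds of Goemans et al. [13], Svitkina and Fleischer [25], and Feige, Mirrokni and Vondrák [8]. They remain the standard tool in recent work on facility location [6] and quantum submodular maximization [20]. Vondrák's symmetry gap [27] is a general recipe for constructing them. Ene, Vondrák and Wu [7] relate that gap to the integrality gap of a relaxation for partitioning problems. We know of no earlier result that derives an algorithm from the absence of plantings under an arbitrary constraint.

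Among generic upper bounds, the ellipsoidal approximation of [13] gives a factor $O(\beta\sqrt m\log m)$. Iyer, Jegelka and Bilmes [16] refine such bounds by the curvature of the cost, and Iyer and Bilmes [15] study submodular covering constraints. The lower bounds there concern particular hard constraints. Ours apply to each covering constraint individually.

The hiding number is a one-sided form of Aaronson's randomized certificate complexity [1]. For general promise problems, that measure does not control query complexity. For example, it is constant for the collision problem.

The closest precedents for our proof come from bandit theory. Charging regret to information about the optimum is due to Russo and Van Roy [24]. Bubeck et al. [3] combine this idea with minimax duality, and Lattimore and György [22] develop it further. Foster et al. [10] characterize adversarial learnability through a one-round quantity of the convex hull of a model class. We use this method. Our additional step converts a lack of statistical information into functions that agree *exactly* on almost every query, with arbitrarily small loss in the approximation gap. That step adapts the addition of a strictly submodular term from [27].

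Offline-to-online conversions were known for modular costs [21] and for particular types of algorithms with submodular costs [18]. Those conversions are also computationally efficient.

### 1.4 Preliminaries about polymatroids

We use the following standard facts [11]. Nonnegative combinations of polymatroids are polymatroids. So are truncations $\min\{f,c\}$ with $c\ge0$, and contractions $f(\cdot\mid B)$. Let
$$P_f=\{y\ge0: y(A)\le f(A)\text{ for all }A\}.$$
For every set $S$, some $y\in P_f$ has $y(S)=f(S)$. Euclidean projection onto $P_f$ takes polynomial time.

## 2 Hardness

This section first records what a planting implies, and then constructs plantings from minors.

### 2.1 Plantings give lower bounds

An algorithm *estimates within $\alpha$* if, with probability at least $2/3$, it outputs a number in $[\operatorname{opt}(f),\alpha\operatorname{opt}(f)]$. A quantum query acts on a superposition of addresses $Q$. At each address it applies a unitary that depends only on $f(Q)$.

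**Lemma 1.** *Consider an algorithm that makes $q$ queries.*

1. *If it is classical and solves Problem 1, then $N_\alpha\le\frac32(q+1)$.*
2. *If it is classical and estimates within $\alpha$, then $N_\alpha\le3q$.*
3. *If it is quantum and performs either task, then $N_\alpha\le36(q+1)^2$.*

*Proof.* Fix an $\alpha$-planting of visibility $\eta$, and let $\mathcal D_f=\{Q:f(Q)\ne h(Q)\}$. Let $\tau$ be the expected total variation distance between the output distributions on $f$ and on $h$.

Two classical runs with the same random bits coincide unless the run on $h$ queries a member of $\mathcal D_f$. Hence $\tau\le q\eta$.

In the quantum case, let $p_t$ be the distribution of the address at query $t$ of the run on $h$. By the hybrid argument of Bennett et al. [2], the two final states have distance at most $2\sum_t\sqrt{p_t(\mathcal D_f)}$. Since $\mathbb E\,p_t(\mathcal D_f)\le\eta$, Jensen's inequality gives $\tau\le2q\sqrt\eta$.

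A correct solution $F$ for $f$ has $f(F)\le\alpha<h(F)$, so it lies in $\mathcal D_f$. The output on $h$ lies in $\mathcal D_f$ with probability at most $\eta$. Solving Problem 1 therefore requires $\eta+\tau\ge2/3$.

A correct estimate is at most $\alpha$ on $f$ and exceeds $\alpha$ on $h$. Estimation therefore requires $\tau\ge1/3$. All three claims follow. ∎

The first claim is the lower bound in Theorem 1.

### 2.2 Lower bounds from long and wide minors

A *submodular cover family* has the form $\{F:g(F)=g(E)\}$ for an integer-valued polymatroid $g$. Examples are set covers, partial covers, multicovers, connected spanning subgraphs, and the spanning sets of any matroid.

**Theorem 2.** *Let $\mathcal F$ be a submodular cover family, let $r=\lceil\log_2g(E)\rceil+1$, and let $\alpha\ge1$. If $\mathcal F$ has a proper minor of length at least $2\alpha s$ and width at least $24r\alpha$, then $N_\alpha(\mathcal F)\ge2^s$. If $g$ is a matroid rank function, width $12\alpha$ suffices.*

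#### 2.2.1 Proof of Theorem 2

We start with a lemma that holds for every family. Its cost functions are the truncated ranks of [13, 25], which [17] applies to parallel paths.

**Lemma 2.** *Let $\mathcal G=\mathcal F\setminus D/S$ be proper, with length at least $2\alpha s$. Suppose that a random $R\in\mathcal G$ satisfies $\Pr[J\subseteq R]\le(12\alpha)^{-s}$ whenever $|J|=s$. Then $N_\alpha(\mathcal F)\ge2^s$.*

*Proof.* Let $E'=E\setminus(D\cup S)$ and $k=\lfloor2\alpha s\rfloor>\alpha s$. Define the polymatroids
$$h(A)=\min\{k,\ k|A\cap D|+|A\cap E'|\},$$
$$f_R(A)=\min\big\{k,\ k|A\cap D|+|(A\cap E')\setminus R|+\min\{|A\cap R|,s\}\big\}.$$
Every feasible set meets $D$ or contains at least $k$ elements of $E'$. Thus $\operatorname{opt}(h)=k$, whereas $f_R(R\cup S)\le s$.

Fix a query $Q$. If it meets $D$, both functions equal $k$. Otherwise, fix $Q'\subseteq Q\cap E'$ with $|Q'|=h(Q)\le k$. Whenever $|Q'\cap R|\le s$, we have
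$$h(Q)\ge f_R(Q)\ge f_R(Q')=|Q'|=h(Q).$$
Therefore
$$\Pr[f_R(Q)\ne h(Q)]\le\binom ks(12\alpha)^{-s}\le\Big(\frac{\mathrm ek}{12\alpha s}\Big)^s\le2^{-s}.$$
Dividing both functions by $s$ gives the planting. ∎

A proper minor $\mathcal F\setminus D/S$ of a submodular cover family is again such a family, with function $g(\cdot\mid S)$. We rename this function $g$ and its ground set $E$, which does not increase $g(E)$. Let $w$ be the width and $p=1/w$. Let $F$ be a random feasible set that contains each element with probability at most $p$.

Let $X$ contain each element independently with probability $p$. We need a weak form of the correlation gap inequality [4]. Order the elements, and let $X_{<e}$ be the part of $X$ before $e$. For each fixed $X$,
$$g(E)-g(X)\le\mathbb E_F\sum_{e\in F}g(e\mid X)\le p\sum_eg(e\mid X_{<e}).$$
The expectation of the right side is $\mathbb E\,g(X)$. Hence $\mathbb E[g(E)-g(X)]\le g(E)/2$.

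The same bound holds after contracting any set. The union $R$ of $r$ independent copies of $X$ therefore satisfies
$$\mathbb E[g(E)-g(R)]\le2^{-r}g(E)\le1/2.$$
By integrality, $R$ is feasible with probability at least $1/2$. For $|J|=s$, this gives
$$\Pr[J\subseteq R\mid R\text{ feasible}]\le2(rp)^s\le(2r/w)^s\le(12\alpha)^{-s},$$
and Lemma 2 applies.

For a matroid, shrink $F$ to a base. Its marginals form a point $x$ of the base polytope with all $x_e\le1/w$. Chekuri, Vondrák and Zenklusen [5] show that for every point $x$ of the base polytope, some random base $R$ satisfies $\Pr[J\subseteq R]\le\prod_{e\in J}x_e$ for all $J$. Lemma 2 thus applies as soon as $w\ge12\alpha$. ∎

## 3 Approximation Algorithms

Algorithm I attains the hiding number for every family. Algorithm II is explicit and attains $\rho_s$.

### 3.1 Techniques

Suppose the unknown cost is drawn from a known distribution. Its mean $h$ is a polymatroid. If some feasible set is cheap under $h$, we can choose that set.

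Otherwise, condition on the identity $F$ of the optimal set. The conditional mean is again a polymatroid, and $F$ is typically cheap under it. If these conditional means were close to $h$ on every query, with high probability, they would almost form a planting. We show that they can then be repaired into a true planting.

When no good planting exists, some query must therefore reveal information about the optimal set. A cost function has exponentially many values, but the optimal set has only $m$ bits of entropy. This limits the number of informative queries.

### 3.2 A repair lemma

Let $\psi(A)=|A|(2m-|A|)$, so that $0\le\psi\le m^2$.

**Lemma 3.** *Let $g$ be a polymatroid. If $g'(\emptyset)=0$ and $|g'(A)-g(A)|\le\delta$ for all $A$, then $g'+2\delta\psi$ is a polymatroid.*

*Proof.* For $e\notin A$, we have $\psi(e\mid A)=2m-2|A|-1\ge1$ and $g'(e\mid A)\ge-2\delta$. This proves monotonicity. For distinct $e,e'\notin A$, we have
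$$\psi(e\mid A)-\psi(e\mid A\cup\{e'\})=2,\qquad g'(e\mid A)-g'(e\mid A\cup\{e'\})\ge-4\delta.$$
This proves submodularity. ∎

The next lemma is the central step. It extracts an informative query from a bound on the hiding number.

**Lemma 4.** *Let $R$ be a random member of $\mathcal F$. For each possible value $F$ of $R$, let $g_F$ be a polymatroid with values in $[0,1]$. Put*
$$h=\mathbb E\,g_R,\qquad a=\mathbb E\,g_R(R),\qquad\Delta=\operatorname{opt}(h)-\alpha a.$$
*If $\Delta>0$, then some $Q\subseteq E$ satisfies*
$$\mathbb E\big[(g_R(Q)-h(Q))^2\big]\ \ge\ \frac{\Delta^3}{576\,\alpha^2m^4N_\alpha}.$$

*Proof.* Let $\mathcal E$ be the event $g_R(R)\le a+\Delta/(4\alpha)$. Since $\alpha a+\Delta=\operatorname{opt}(h)\le1$, Markov's inequality gives
$$\Pr[\mathcal E]\ge\frac{\Delta}{4\alpha a+\Delta}\ge\frac\Delta4.$$

Set $\delta=\Delta/(12\alpha m^2)$, and erase all small differences between $g_F$ and $h$:
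$$g'_F(Q)=\begin{cases}h(Q)&\text{if }|g_F(Q)-h(Q)|\le\delta,\\ g_F(Q)&\text{otherwise.}\end{cases}\tag{1}$$
With $\kappa=a+\Delta/(2\alpha)$, define
$$\hat h=\frac{h+2\delta\psi}{\kappa},\qquad\hat f_F=\frac{g'_F+2\delta\psi}{\kappa}.\tag{2}$$
These functions are polymatroids by Lemma 3.

On the event $\mathcal E$, we have
$$\kappa\hat f_R(R)\le a+\frac{\Delta}{4\alpha}+3\delta m^2=\kappa.$$
On the other hand, $\kappa\operatorname{opt}(\hat h)\ge\alpha a+\Delta>\alpha\kappa$. So $\hat h$ and $\hat f_R$, with $R$ conditioned on $\mathcal E$, form an $\alpha$-planting. Its visibility is at least $1/N_\alpha$.

By (1), $\hat f_F(Q)\ne\hat h(Q)$ holds exactly when $|g_F(Q)-h(Q)|>\delta$. Hence some $Q$ satisfies
$$\Pr\big[|g_R(Q)-h(Q)|>\delta\big]\ge\frac{\Pr[\mathcal E]}{N_\alpha}\ge\frac{\Delta}{4N_\alpha}.$$
Multiplying by $\delta^2$ finishes the proof. ∎

### 3.3 Algorithm I: Querying for information

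We prove a stronger, online statement. An adversary fixes polymatroids $f_1,\dots,f_T$ with values in $[0,1]$. In round $t$, the player chooses a solution $F_t\in\mathcal F$ and a query $Q_t\subseteq E$. It then sees only a fresh random bit $Y_t$ with mean $f_t(Q_t)$. Such a bit can be generated from one value query.

**Theorem 3.** *For all $\mathcal F$, $\alpha\ge1$ and $T$, there is a randomized strategy such that, for every sequence of costs,*
$$\mathbb E\sum_{t=1}^Tf_t(F_t)-\alpha\min_{F\in\mathcal F}\sum_{t=1}^Tf_t(F)\ \le\ 7\big(\alpha^2m^5N_\alpha\big)^{1/3}\,T^{2/3}.\tag{3}$$

*Proof.* We call the left side of (3) the regret.

First suppose that the sequence is drawn from a known distribution with finite support. Let $R\in\mathcal F$ minimize $\sum_tf_t(R)$, with ties broken by a fixed rule. The player acts as follows.

> **Algorithm I, round $t$.** All expectations are conditioned on the bits seen so far.
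>
> 1. Compute $h=\mathbb E f_t$ and, for each possible $F$, the function $g_F=\mathbb E[f_t\mid R=F]$.
> 2. Choose $F_t\in\mathcal F$ minimizing $h$. Let $\Delta_t=h(F_t)-\alpha\,\mathbb E\,g_R(R)$.
> 3. If $\Delta_t>0$, take $Q_t$ from Lemma 4. Otherwise take $Q_t=\emptyset$.

Given the past bits, $\Delta_t$ is the expectation of $f_t(F_t)-\alpha f_t(R)$. So the expected regret is $\sum_t\mathbb E\Delta_t$.

Given the past bits, $Y_t$ has mean $h(Q_t)$. Given also $R=F$, it has mean $g_F(Q_t)$. By Pinsker's inequality, the relative entropy between bits with means $u$ and $v$ is at least $2(u-v)^2$. Lemma 4 therefore bounds the conditional mutual information from below:
$$\mathrm I(R;Y_t\mid Y_1,\dots,Y_{t-1})\ \ge\ \frac{\mathbb E[(\Delta_t^+)^3]}{288\,\alpha^2m^4N_\alpha},$$
where $\Delta_t^+=\max\{\Delta_t,0\}$. By the chain rule, the left sides sum to at most the entropy of $R$, which is at most $\ln|\mathcal F|\le m$. Hölder's inequality now yields
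$$\sum_t\mathbb E\Delta_t\le T^{2/3}\Big(\sum_t\mathbb E[(\Delta_t^+)^3]\Big)^{1/3}\le\big(288\,\alpha^2m^5N_\alpha\big)^{1/3}T^{2/3}.$$
As $288<7^3$, this proves (3) on average over the distribution.

It remains to remove the distribution. A deterministic strategy maps each bit string of length less than $T$ to a pair $(F,Q)$. There are finitely many such strategies, so their mixtures form a compact simplex. For each cost sequence, the mixtures that satisfy (3) form a closed subset of this simplex.

By the averaged bound and von Neumann's minimax theorem, any finitely many of these subsets have a common point. By compactness, they all have a common point. That mixture is the required strategy. ∎

#### 3.3.1 Proof of Theorem 1

Only the upper bound remains. Query all singletons, and compute
$$b=\min_{F\in\mathcal F}\max_{e\in F}f(e).$$
Then $b\le\operatorname{opt}(f)$, and a set attaining this minimum costs at most $mb$. That set is good enough if $b=0$ or $\alpha\ge m$. So assume that $b>0$ and $\alpha<m$.

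Let $\theta=\epsilon/7$. We try all values $\lambda=b(1+\theta)^i$ with $0\le i\le\lceil\log_{1+\theta}m\rceil$. One of them satisfies
$$\operatorname{opt}(f)\le\lambda\le(1+\theta)\operatorname{opt}(f).\tag{4}$$

For each $\lambda$, run the strategy of Theorem 3 for $T=\lceil(14/\theta)^3\alpha^2m^5N_\alpha\rceil$ rounds. In every round, use the cost
$$g=\min\{1,\ f/(2\alpha\lambda)\}.$$
Let $\hat F$ be the solution chosen in a uniformly random round.

If (4) holds, then $\operatorname{opt}(g)\le1/(2\alpha)$, and (3) gives $\mathbb E\,g(\hat F)\le(1+\theta)/2$. By Markov's inequality, with probability at least $\theta/(1+\theta)$ we have $g(\hat F)\le(1+\theta)^2/2<1$. In that case the truncation is inactive, so
$$f(\hat F)\le(1+\theta)^2\alpha\lambda\le(1+\theta)^3\alpha\operatorname{opt}(f)\le(1+\epsilon)\alpha\operatorname{opt}(f).$$

Repeat each run $\lceil3/\theta\rceil$ times, query all resulting sets $\hat F$, and return the cheapest. The failure probability is at most $(1+\theta)^{-3/\theta}\le1/8$. The number of queries is
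$$O\big(\theta^{-2}\log(2m)\,T\big)=O(m^8\epsilon^{-5}N_\alpha).\qquad∎$$

#### 3.3.2 Consequences

Combining Lemma 1 with Theorems 1 and 3 eliminates the hiding number.

**Corollary 1.** *Let $\mathcal F$ be any family.*

1. *If $q$ classical queries suffice to estimate the optimum within $\alpha$, then $O(m^8\epsilon^{-5}q)$ queries suffice to find a $(1+\epsilon)\alpha$-approximate solution.*
2. *If $q$ quantum queries suffice for estimation or optimization within $\alpha$, then $O(m^8\epsilon^{-5}(q+1)^2)$ classical queries suffice to find a $(1+\epsilon)\alpha$-approximate solution.*
3. *If $q$ classical queries suffice for factor $\alpha$ offline, then some online strategy has regret $O\big((\alpha^2m^5(q+1))^{1/3}T^{2/3}\big)$, with the same factor $\alpha$.*

### 3.4 Algorithm II: Rounding by length and width

Assume access to a *modular solver*. Given nonnegative weights, it returns a feasible set whose weight is within a factor $\beta\ge1$ of the minimum. It also handles any minor $\mathcal F\setminus D/S$: give weight zero to $S$ and a sufficiently large weight to each element of $D$. The result then meets $D$ only if the minor is empty.

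**Theorem 4.** *For every $\mathcal F$ and $s\ge1$, a deterministic algorithm finds a feasible set of cost at most $(\beta\rho_s(\mathcal F)+2)\operatorname{opt}(f)$. It uses $m^{s+O(1)}$ arithmetic operations, value queries and solver calls.*

The algorithm first buys the elements that a fractional solution uses heavily. The remaining minor is wide, so it must be short, and a smallest completion is affordable. Two-stage schemes of this kind have been used for paths [12] and label cuts [26]. The inner loop is Zinkevich's projected gradient method [29].

> **Algorithm II.** For each $I\subseteq E$ with $|I|\le s$:
>
> 1. Let $b=f(I)/s$ and $D=\{e:f(e\mid I)>b\}$. Let $\mathcal G=\mathcal F\setminus D/I$. Skip this $I$ if $\mathcal G$ is empty.
> 2. Let $f'=f(\cdot\mid I)$ on the ground set of $\mathcal G$. Set $y_1=0$ and $T=m^4$.
> 3. For $t=1,\dots,T$, obtain $A_t\in\mathcal G$ from the solver with weights $y_t$. Let $y_{t+1}$ be the projection of $y_t+(b/m^2)\chi_{A_t}$ onto $P_{f'}$.
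> 4. Let $x=\frac1T\sum_t\chi_{A_t}$. For each distinct set $S=\{e:x_e\ge\theta\}$ with $0<\theta\le1$, obtain $B\in\mathcal G/S$ from the solver with unit weights. Record $I\cup S\cup B$.
>
> Return the cheapest recorded set.

*Proof of Theorem 4.* Write $\rho=\rho_s(\mathcal F)$, and let $F^*$ be optimal.

Choose $s$ elements of $F^*$ greedily by largest marginal cost, or all of $F^*$ if it has fewer. Consider the iteration in which $I$ is this set. The greedy marginals are nonincreasing, so $f(e\mid I)\le f(I)/s=b$ for all $e\in F^*$. Hence $F^*\setminus I\in\mathcal G$, and in every round
$$y_t(A_t)\le\beta\,y_t(F^*\setminus I)\le\beta\big(\operatorname{opt}(f)-f(I)\big).$$

We claim that every $y\in P_{f'}$ satisfies
$$y\cdot x\le\beta\big(\operatorname{opt}(f)-f(I)\big)+b/m.\tag{5}$$
If $b=0$, then $y=0$ and the claim is trivial. Otherwise let $\gamma=b/m^2$. Projection does not increase the distance to $y$, so
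$$\|y_{t+1}-y\|^2\le\|y_t-y\|^2-2\gamma(y-y_t)\cdot\chi_{A_t}+\gamma^2m.$$
Sum over $t$ and use $\|y\|^2\le mb^2$. This gives
$$\frac1T\sum_t(y-y_t)\cdot\chi_{A_t}\le\frac{mb^2}{2\gamma T}+\frac{\gamma m}{2}=\frac bm,$$
which proves (5).

Now take $S=\{e:x_e\ge1/\rho\}$, and choose $y\in P_{f'}$ with $y(S)=f'(S)$. Then $f'(S)\le\rho\,y\cdot x$.

If $\emptyset\in\mathcal G/S$, the solver returns $B=\emptyset$. Otherwise $\mathcal G/S$ is a proper minor of $\mathcal F$. For a uniformly random $t$, its member $A_t\setminus S$ contains each element with probability less than $1/\rho$. Its width thus exceeds $\rho$, so by the definition of $\rho$ its length is at most $\rho s$. In both cases $|B|\le\beta\rho s$, and therefore $f'(B)\le b|B|\le\beta\rho f(I)$.

Adding the three parts and using (5), we obtain
$$\begin{aligned}f(I\cup S\cup B)&\le f(I)+\beta\rho\big(\operatorname{opt}(f)-f(I)\big)+\rho b/m+\beta\rho f(I)\\&\le(\beta\rho+2)\operatorname{opt}(f).\end{aligned}$$
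The last step uses $\rho\le m$ and $b\le f(I)\le\operatorname{opt}(f)$. ∎

Since $\rho_1\le\sqrt m$, Theorem 4 also removes the logarithm from the generic bound obtained through [13].

**Corollary 2.** *Fix a sufficiently large constant $c$. For every submodular cover family with $m\ge2$ and $g(E)\le m^c$, the best factor attainable with $m^c$ queries lies between $\Omega(\rho_1(\mathcal F)/\log m)$ and $\rho_1(\mathcal F)+2$.*

*Proof.* The upper bound is Theorem 4 with $\beta=s=1$. For the lower bound, set $s=\lceil(c+2)\log_2m\rceil$ and $\alpha=\rho_1/\max\{2s,24r\}$. If $\alpha<1$, there is nothing to prove. Otherwise Theorem 2 and Lemma 1 give $q_\alpha\ge\frac23 2^s-1>m^c$. ∎

If running time is counted as well, the greedy algorithm provides $\beta=1$ for matroids, and $\beta\le1+\ln g(E)$ for any submodular cover family [28].

## 4 Examples

### 4.1 Familiar constraints

The parameter $\rho_1$ recovers the order of several bounds that were proved separately.

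**Vertex covers.** In a proper minor, some edge is not yet covered. A random member contains one of its two ends with probability at least $1/2$. Hence $\rho_1\le2$.

**Cardinality bounds.** If $m=k^2$ and the constraint is $|F|\ge k$, then length and width both equal $k$. Hence $\rho_1=\sqrt m$.

**Spanning trees.** In the complete graph, the length is $n-1$ and the width is $n/2$. No minor is longer, so $\rho_1=\Theta(n)$. Corollary 2 also determines the best factor for every other graph, up to a logarithm.

**Paths.** Consider a proper minor of the $(s,t)$ paths of a simple graph, with length $\ell$ and width $w$. Divide the nodes into distance layers, where free edges have length zero. Each of the first $\ell$ pairs of consecutive layers is joined by at least $w$ edges, and so contains at least $2\sqrt w$ nodes. Thus $n\ge\ell\sqrt w$ and $\rho_1\le n^{2/3}$.

### 4.2 Worst-case examples

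Outside covering problems, $\rho_1$ can overestimate the difficulty. If the minimal feasible sets are $k$ disjoint sets of size $k$, then $\rho_1=k$, although $k$ queries find the optimum.

One might still hope that the references in Definition 1 can always be simple. The references in Lemma 2 and in [17] have the form $h(A)=\varphi(\sum_{e\in A}c_e)$ with $\varphi$ nondecreasing. We call such references *discounted*. They do not suffice.

**Proposition 1.** *For infinitely many $m$, there is a family with $N_\alpha\ge2^{\Omega(m^{1/10})}$ for $\alpha=m^{1/10}/3$, in which every planting with a discounted reference has visibility at least $1/m$.*

*Proof.* Let $s$ be large and $k=s^2$. The ground set consists of $k^3$ disjoint $k\times k$ grids, so $m=s^{10}$. A *word* selects one column from each grid. Choose $2^s$ words independently and uniformly. With positive probability, both of the following properties hold.

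1. For any $k^2$ of the words, there is a grid in which they use all columns.
2. For any set of at most $k$ columns, fewer than $k^2$ words use $2s$ or more of these columns.

For property 1, fixed $k^2$ words miss a column of a fixed grid with probability at most $k\mathrm e^{-k}\le1/2$. So the property fails with probability at most $2^{sk^2-k^3}=o(1)$.

For property 2, one word uses $2s$ of the given columns with probability at most $\binom k{2s}k^{-2s}\le1/(2s)!\le2^{-2s}$. So the property fails with probability at most $(k^4+1)^k\,2^{sk^2}\,2^{-2sk^2}=o(1)$.

Call a set feasible if it contains a row of some grid, or all columns of some chosen word.

Let $C(A)$ be the set of columns that meet $A$. For a uniformly random chosen word $R$, define the polymatroids
$$h(A)=\min\{k,|C(A)|\},\qquad f_R(A)=\min\big\{k,\ |C(A)\setminus R|+\min\{|C(A)\cap R|,2s\}\big\}.$$
Then $\operatorname{opt}(h)=k$ and $\operatorname{opt}(f_R)\le2s$. For a query $Q$, fix $h(Q)$ columns of $C(Q)$. As in Lemma 2, the functions agree on $Q$ unless $R$ uses more than $2s$ of these columns. By property 2, the visibility is at most $k^22^{-s}$. Dividing by $2s$ gives an $(s/3)$-planting, which proves the first claim.

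Now consider any planting with a discounted reference $h$. Every row has $h$-value greater than $1$. The heaviest column of a grid weighs at least as much as its lightest row, so it also has $h$-value greater than $1$. Select such a column in every grid. By property 1, fewer than $k^2$ words avoid all selected columns.

List these words, the selected columns and all rows. The list has at most $k^2+k^3+k^4\le m$ sets, each with $h$-value greater than $1$. Every feasible set contains one of them. By monotonicity, every planted function has value at most $1$ on some listed set. The visibility is therefore at least $1/m$. ∎

## 5 Conclusion and open problems

In the value-oracle model, the question of [17] has a general answer. A constraint is hard under submodular costs precisely when a cheap feasible set can be hidden in one fixed cost function. For covering constraints, the obstruction is a long and wide minor. Several questions remain.

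- We have evaluated the hiding number only for covering constraints. What is it for the global min-cut of a general graph?
- Algorithm I comes from a minimax argument, and we give no useful bound on its running time. For which constraints can its factor be attained in polynomial time?
- The proof uses closure under averaging and under the repair of Lemma 3. Does Theorem 1 hold within smaller classes, such as matroid rank functions or coverage functions?

## A Submodular maximization

Let $\mathcal K$ be the class of polymatroids or the class of all nonnegative submodular functions. In this appendix, $\mathcal F$ need not be closed under supersets and may contain $\emptyset$. We assume that every element lies in some feasible set. In the non-monotone case, we also assume that $\mathcal F$ is closed under subsets.

Write $\operatorname{opt}(f)=\max_{F\in\mathcal F}f(F)$. For $0<\alpha\le1$, a planting now consists of $h\in\mathcal K$ with $\operatorname{opt}(h)<\alpha$, and a finitely supported random $f\in\mathcal K$ with $\operatorname{opt}(f)\ge1$. Let $N^{\max}_\alpha$ be the resulting hiding number.

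**Theorem 5.** *Maximizing over $\mathcal F$ within a factor $\alpha$ requires at least $\frac23N_\alpha^{\max}-1$ queries. For $0<\epsilon<\alpha$, a factor $\alpha-\epsilon$ is attainable with $O(m^8\epsilon^{-4}N_\alpha^{\max})$ queries.*

*Proof.* A correct solution for a planted function satisfies $f(F)\ge\alpha>h(F)$. The proof of Lemma 1 therefore gives the lower bound.

For the upper bound, take $R$, $g_F\in\mathcal K$, $h$ and $a$ as in Lemma 4. Suppose that $\Delta=\alpha a-\operatorname{opt}(h)>0$, so in particular $\Delta\le a$. Since $g_R(R)\le1$, the event $\mathcal E=\{g_R(R)\ge a-\Delta/2\}$ has probability at least $\Delta/2$.

Use the definitions (1) and (2) with
$$\delta=\frac{\Delta}{12m^2},\qquad\kappa=a-\frac\Delta2-\delta>0.$$
The resulting functions are nonnegative, and they belong to $\mathcal K$ by the calculation in Lemma 3. On $\mathcal E$, we have $\hat f_R(R)\ge1$. Moreover,
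$$\kappa\operatorname{opt}(\hat h)\le\alpha a-\Delta+2\delta m^2<\alpha a-\Delta/2-\delta\le\alpha\kappa.$$
Conditioning on $\mathcal E$ thus gives a planting, so some $Q$ satisfies
$$\mathbb E\big[(g_R(Q)-h(Q))^2\big]\ge\frac{\Delta^3}{288\,m^4N^{\max}_\alpha}.$$

Repeat the proof of Theorem 3 with this bound, letting $R$ and $F_t$ be maximizers. For all sequences of functions in $\mathcal K$ with values in $[0,1]$, the resulting strategy satisfies
$$\alpha\max_{F\in\mathcal F}\sum_tf_t(F)-\mathbb E\sum_tf_t(F_t)\le\big(144\,m^5N_\alpha^{\max}\big)^{1/3}T^{2/3}.$$

Finally, let $M=\max_{|A|\le1}f(A)$. Our assumptions give $M\le\operatorname{opt}(f)$. Submodularity and nonnegativity give $f\le mM$. If $M=0$, every feasible set is optimal.

Otherwise run the strategy with $f_t=f/(mM)$ for $T=O(m^8\epsilon^{-3}N^{\max}_\alpha)$ rounds, so that the regret per round is at most $\epsilon/(2m)$. The solution $\hat F$ of a uniformly random round then satisfies
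$$\mathbb E f(\hat F)\ge(\alpha-\epsilon/2)\operatorname{opt}(f).$$
Since $f(\hat F)\le\operatorname{opt}(f)$, it has value at least $(\alpha-\epsilon)\operatorname{opt}(f)$ with probability at least $\epsilon/2$. The best of $O(1/\epsilon)$ independent runs succeeds with probability at least $2/3$. ∎
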